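# Partial inverse min–max spanning tree problem with multiple weight vectors under the weighted bottleneck Hamming distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A min–max spanning tree is a spanning tree whose heaviest edge is as light as possible. Suppose that a connected graph with $m$ edges, a forest $F$ and $k$ weight vectors are given. We ask for one modification, added to all $k$ vectors, after which $F$ lies in a min–max spanning tree for each of them. Its cost is the weighted bottleneck Hamming distance, and capacities are allowed. Unlike its analogue for minimum spanning trees, this problem does not split into $k$ separate problems.

We first reduce its decision version to one mean payoff game of size $O(km)$. By recent algorithms for these games, the problem is solvable in strongly polynomial time. Conversely, deciding the winner of an arbitrary mean payoff game reduces in quadratic time to the case in which the graph is a cycle. Next, for integer weights and capacities bounded by $W$, a recent fixed-point algorithm yields running time $\mathrm{poly}(k,\log W)\cdot m\log m$. Finally, we give a self-contained deterministic algorithm with running time $2^{O(d)}d^{2d}\,km$, where $d=\min\{k,|F|\}$. It is linear in the input size whenever $k$ or $|F|$ is bounded.

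**Keywords** Partial inverse problem · Min–max spanning tree · Multiple weight vectors · Mean payoff game · Linear-time algorithm

## 1 Introduction

In a partial inverse problem, we are given a weighted combinatorial optimization problem and a part of a feasible solution. The weights are to be changed as little as possible so that some optimal solution contains that part. Sometimes the weights depend on a scenario while the change does not. For example, travel times vary during the day, but a road is rebuilt only once. A single change must then work for several weight vectors.

Among partial inverse problems, those on spanning trees have been studied in particular detail. For the sum objective, Cai et al. (2008) solved the case in which weights cannot increase, and Li et al. (2019) treated the Hamming distances. For the min–max objective, the inverse problem was studied by Yang and Zhang (2007) and by Liu and Wang (2009).

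Tayyebi and Sepasian (2020) solved the partial inverse min–max spanning tree problem (PIMMST) under the $l_1$-norm. Dong et al. (2023) solved it under the weighted bottleneck Hamming distance in $O(m\log m)$ time. Polynomial algorithms for the $l_\infty$-norm (Dong and Li, 2027) and the weighted sum Hamming distance (Dong et al., 2026) followed. All these results concern one weight vector.

Inverse problems with multiple weight vectors were introduced by Bérczi et al. (2022), who later treated the bottleneck Hamming distance (Bérczi et al., 2023). Their underlying problems have linear objectives. To our knowledge, min–max objectives have not been considered in this setting.

Our question comes from an observation of Dong et al. (2023): PIMMST lacks the *separation property*, since it may be necessary to make an edge of $F$ heavier. With one weight vector, the remedy is to move such edges to a common value. With several, each vector may demand a different change of the same edge. How hard is it to reconcile these demands?

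In this paper, we answer this question for the weighted bottleneck Hamming distance. We call the problem MPIMMST and obtain the following results.

1. Its decision version reduces to a mean payoff game of size $O(km)$, so MPIMMST is solvable in strongly polynomial time (Theorem 2).
2. Deciding the winner of a mean payoff game with $A$ arcs reduces to an instance on a cycle with $k,m=O(A)$ (Theorem 3).
3. If the weights and finite capacities are integers of absolute value at most $W$, then MPIMMST is solvable in $\mathrm{poly}(k,\log W)\cdot m\log m$ time (Theorem 4).
4. It is solvable in $2^{O(d)}d^{2d}\,km$ time, where $d=\min\{k,|F|\}$ (Theorem 6). For every fixed $k$ this is $O(m)$, below the bound of Dong et al. (2023) for $k=1$.

The strongly polynomial bound in the first result uses the 2026 algorithm of OpenAI for mean payoff games, as refined by Comin (2026). The third result uses a related fixed-point theorem of Fearnley (2026). The other two results do not depend on these preprints.

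Section 2 defines the problem, and Sect. 3 solves its decision version when a threshold is prescribed for every weight vector. Section 4 proves the first three results and Sect. 5 the fourth. Section 6 concludes.

## 2 Preliminary

Throughout, $G=(V,E)$ is a connected loopless graph with $m$ edges, and $F\subseteq E$ is a nonempty forest. For a weight vector $w$ and $E'\subseteq E$, write $w(E')=\max_{e\in E'}w(e)$. A *min–max spanning tree* minimizes $w(T)$ over all spanning trees $T$. Finite data are rational, and running times count arithmetic operations and comparisons.

**Definition 1** An instance of MPIMMST consists of $G$, $F$, weight vectors $w_1,\dots,w_k$, costs $c:E\to(0,\infty)$ and capacities $l,u:E\to[0,\infty]$. A vector $p\in\mathbb R^E$ is *feasible* if

1. $-l\le p\le u$, and
2. for each $i$, some min–max spanning tree with respect to $w_i+p$ contains $F$.

The task is to find a feasible $p$ minimizing $\|p\|=\max\{c(e):p(e)\ne0\}$, where $\|0\|=0$, or to report that none exists.

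The tree may depend on $i$. The instance is *uncapacitated* if $l\equiv u\equiv\infty$.

For $R\ge0$, the *decision version* asks for an *$R$-feasible* vector, that is, a feasible $p$ with $\|p\|\le R$. Let $l_R,u_R$ agree with $l,u$ on the edges with $c(e)\le R$ and vanish elsewhere. The capacities and the inequality $\|p\|\le R$ together say that $-l_R\le p\le u_R$.

Let $G^<_{w,r}=(V,\{e:w(e)<r\})$.

**Lemma 1** (Dong et al., 2023, Lemma 2) *The forest $F$ lies in a min–max spanning tree with respect to $w$ if and only if $G^<_{w,w(F)}$ is disconnected.*

Call $r$ a *level* of $w$ if $r\ge w(F)$ and $G^<_{w,r}$ is disconnected. Since $G^<_{w,r}$ grows with $r$, the forest $F$ lies in a min–max spanning tree exactly when $w$ has a level. If $G$ is a cycle, the condition reads:

$$\text{no edge of }F\text{ is strictly heavier than all other edges.}\tag{1}$$

For comparison, a forest contained in a minimum spanning tree keeps this property when its edges are lowered and other edges are raised. Solutions for the individual $w_i$ can then be merged by taking their minimum on $F$ and their maximum elsewhere. So the optimal value is the largest of the $k$ individual values. This fails for min–max trees.

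**Example 1** Take the uncapacitated instance on a triangle with edges $e_1,e_2,e_3$, where $F=\{e_1,e_2\}$, $c=(3,1,2)$, $w_1=(2,2,0)$ and $w_2=(2,1,0)$. The optimal values for $w_1$ alone and $w_2$ alone are $0$ and $1$. If only $e_2$ may change, then (1) forces $p(e_2)=0$ for $w_1$ and $p(e_2)=1$ for $w_2$. The joint optimal value is therefore $2$, attained by $p=(0,0,2)$.

## 3 MPIMMST with prescribed levels

Following Dong et al. (2023), who first prescribe the value of the optimal tree, we first prescribe the levels. For $r\in\mathbb R^k$, let $H_i(r,R)$ be the graph on $V$ whose edges are those $e\in E$ satisfying at least one of the following:

- $r_i>w_i(e)+u_R(e)$;
- $e\in F$ and $r_i-r_j>w_i(e)-w_j(e)$ for some $j\ne i$.

**Theorem 1** *There is an $R$-feasible $p$ such that $r_i$ is a level of $w_i+p$ for every $i$ if and only if*

*(A) $r_i\ge w_i(f)-l_R(f)$ for all $i$ and all $f\in F$, and*

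*(B) $H_i(r,R)$ is disconnected for all $i$.*

*In that case one may take*

$$p(e)=\begin{cases}\min\{u_R(e),\ \min_j(r_j-w_j(e))\},&e\in F,\\ \min\{u_R(e),\ \max\{0,\max_j(r_j-w_j(e))\}\},&e\notin F.\end{cases}\tag{2}$$

**Proof** For the necessity, (A) follows from $w_i(f)-l_R(f)\le w_i(f)+p(f)\le r_i$. We have $p\le u_R$, and $p(e)\le r_j-w_j(e)$ for $e\in F$. So every edge of $H_i(r,R)$ has $w_i(e)+p(e)<r_i$, which gives (B).

For the sufficiency, define $p$ by (2). Then $-l_R\le p\le u_R$ by (A), and $(w_i+p)(F)\le r_i$. Suppose that $w_i(e)+p(e)<r_i$. Then either $p(e)=u_R(e)$, or $e\in F$ and $p(e)=r_j-w_j(e)$ for some $j\neq i$. In both cases $e$ belongs to $H_i(r,R)$. By (B), $r_i$ is a level. □

For $k=1$ the level can be chosen from a short list. In general, (B) couples the levels through their differences, and finding them is the main difficulty.

## 4 MPIMMST with an arbitrary number of weight vectors

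A *mean payoff game* is a finite digraph $\Gamma$ with integer arc weights $\omega$. Every vertex has an outgoing arc and belongs to one of two players, Max and Min. A token moves forever, and the owner of its current vertex chooses the next arc. Max receives the lower limit of the average arc weight. We say that Max *wins from* $v$ if he can guarantee a nonnegative payoff when the token starts at $v$.

A *positional strategy* $\sigma$ of Max selects one outgoing arc at each of his vertices. Deleting his other arcs gives a digraph $\Gamma_\sigma$. We use two known facts.

- Max wins from $v$ if and only if, for some $\sigma$, no negative cycle is reachable from $v$ in $\Gamma_\sigma$. An optimal positional strategy has this property for all such $v$ simultaneously (Ehrenfeucht and Mycielski, 1979).
- An optimal positional strategy can be computed in deterministic strongly polynomial time (Comin, 2026, Theorem 1, refining OpenAI's algorithm).

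### 4.1 Algorithm based on mean payoff games

The following correspondence is known (Möhring et al., 2004; Akian et al., 2012). We include its short proof.

**Lemma 2** *Consider a system of inequalities of the form $x_a\le\max_{b\in B}(x_b+\omega_b)$, with $B\ne\emptyset$ and with $L$ terms in total. One can find a real solution, or determine that none exists, by computing an optimal strategy in one game of size $O(L)$ and running the Bellman–Ford algorithm.*

**Proof** Scale the constants to integers. Create a Min vertex with a loop of weight $0$ for each variable. For each inequality, create a Max vertex with an entering arc of weight $0$ from $x_a$ and an arc of weight $\omega_b$ to each $x_b$, $b\in B$.

A strategy $\sigma$ selects one constraint $x_a\le x_b+\omega_b$ from each inequality. The selected constraints are solvable exactly when $\Gamma_\sigma$ has no negative cycle. If some strategy has this property, then so does an optimal one. □

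Written out directly, (B) has one inequality for each spanning tree. Vertex labels give a description of linear size.

**Theorem 2** *The decision version of MPIMMST reduces to one mean payoff game with $O(km)$ vertices and arcs. Consequently, MPIMMST is solvable in strongly polynomial time.*

**Proof** Fix $s\in V$. Introduce variables $o$, $p_e$, $r_i$ and $y_{i,v}$ for $v\neq s$, subject to

$$p_e\le o+u_R(e),\qquad o\le p_e+l_R(e),\qquad p_f\le r_i-w_i(f),\tag{3}$$

$$r_i\le\max_{v\ne s}y_{i,v},\qquad y_{i,v}\le\max\{p_e+w_i(e),\ y_{i,v'}\}.\tag{4}$$

Here (3) ranges over all $e\in E$, $f\in F$ and $i$, and inequalities with an infinite constant are omitted. The last inequality in (4) is imposed for every $i$, every edge $e$ and every end $v\ne s$ of $e$. In it, $v'$ is the other end, and the term $y_{i,v'}$ is omitted if $v'=s$.

Adding a constant to all variables preserves the system, so we may assume $o=0$. Then (3) says that $-l_R\le p\le u_R$ and $(w_i+p)(F)\le r_i$. We claim that labels $y_{i,v}$ satisfying (4) exist if and only if $G^<_{w_i+p,r_i}$ is disconnected.

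Given the labels, the set $X=\{v\ne s:y_{i,v}\ge r_i\}$ is nonempty. Every edge leaving $X$ has $p_e+w_i(e)\ge r_i$, so the graph is disconnected.

Conversely, suppose that the graph is disconnected. Put $y_{i,v}=\min_e(p_e+w_i(e))$ on the component of $s$, and $y_{i,v}=r_i$ elsewhere. Every edge leaving that component has weight at least $r_i$, so (4) holds.

Thus the system describes exactly the $R$-feasible vectors, and Lemma 2 applies with $L=O(km)$. An optimal value lies in $\{0\}\cup c(E)$, so binary search solves MPIMMST with $O(\log m)$ games. □

### 4.2 MPIMMST on a cycle

We now show that an algorithm for MPIMMST must be able to decide arbitrary mean payoff games. Condition (1) resembles a tropical linear equation, in which a maximum must be attained twice. We borrow the device of doubling each variable from the treatment of such equations by Grigoriev and Podolskii (2015).

**Theorem 3** *Given a mean payoff game with $A$ arcs and a starting vertex, one can construct in $O(A^2)$ time an uncapacitated instance of MPIMMST whose optimal value is at most $1$ if and only if Max wins from that vertex. In this instance, $G$ is a cycle, $F$ is a Hamiltonian path, all costs are $1$ or $2$, and $k,m=O(A)$.*

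**Proof** Subdivide every arc into two arcs, one with the original weight and one with weight $0$. This removes loops and parallel arcs and preserves the winner. Let the vertices now be $1,\dots,n$, with starting vertex $1$. Let $W=\max\{1,\max|\omega|\}$ and $D=nW$. Consider the following *rules*:

- $x_a\le\max_{ab}(x_b+\omega(ab))$ for each Max vertex $a$;
- $x_a\le x_b+\omega(ab)$ for each arc $ab$ leaving a Min vertex;
- $x_a\le x_1+D$ for each $a\ne1$.

Each rule has the form $x_a\le\max_{b\in B}(x_b+\omega_b)$ with $a\notin B$.

Let $G$ be a cycle with edges $g,f_1,f_1',\dots,f_n,f_n'$, and let $F=E\setminus\{g\}$. The edges $g,f_1,f_1'$ cost $2$, and the others cost $1$. There are two kinds of weight vectors, in which every unspecified weight is $-2D$.

- The vector of a vertex $v$ gives weight $0$ to $f_v$ and $f'_v$.
- The vector of a rule gives weight $0$ to $f_a$, and weight $\omega_b$ to both $f_b$ and $f'_b$ for each $b\in B$.

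Suppose that Max wins from $1$ with strategy $\sigma$. Let $U$ be the set of vertices reachable from $1$ in $\Gamma_\sigma$. For $v\in U$, let $-x_v$ be the distance from $1$ to $v$ in $\Gamma_\sigma$. For $v\notin U$, put $x_v=-2D$. Then $x_1=0$, and every rule with $a\in U$ holds.

Put $p(g)=0$ and $p(f_v)=p(f_v')=x_v$, so that $\|p\|\le1$. In each modified vector, $f_v$ and $f'_v$ have equal weights, except when $v=a$ in the vector of a rule. In that case $f'_a$ is lighter than $f_a$. Moreover, $f_a$ is no heavier than some $f_b$ with $b\in B$ if $a\in U$, and it is no heavier than $g$ if $a\notin U$. By (1), $p$ is feasible.

Conversely, let $p$ be $1$-feasible, so that it vanishes on $g,f_1,f'_1$. Put $x_v=\max\{p(f_v),p(f'_v)\}$ and $\mu=\max_vx_v\ge0$. Every edge of original weight $-2D$ has modified weight at most $\mu-2D$. Call $a$ *high* if $x_a>\mu-2D$.

Let $a$ be high. Applying (1) to the vector of the vertex $a$ gives $p(f_a)=p(f'_a)=x_a$. Applying (1) to $f_a$ in the vector of a rule then shows that every rule with left side $x_a$ holds. A vertex attaining $\mu$ is high, so $\mu\le x_1+D=D$. Hence every $v$ with $x_v>-D$ is high.

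Choose $\sigma$ so that every arc $ab$ of $\Gamma_\sigma$ leaving a high vertex satisfies $x_a\le x_b+\omega(ab)$. By induction, a vertex $v$ reached from $1$ by $t\le n-1$ arcs has $x_v\ge-tW>-D$ and is high. Summing the arc inequalities around a reachable cycle shows that its weight is nonnegative. So Max wins from $1$. □

**Remark 1** Since $F$ is a spanning tree here, Theorem 3 also applies to the inverse problem, in which the whole tree is prescribed.

### 4.3 A better algorithm for integer data

The known strongly polynomial bounds for mean payoff games have large exponents. Working with the $k$ levels alone makes the dependence on $m$ quasi-linear. We use the following result, in the form reported by Comin (2026, Sect. 1).

**Lemma 3** (Fearnley, 2026) *Let $0<t<1$, and let $\Phi$ map $[-K,K]^k$ into itself with $\|\Phi(x)-\Phi(y)\|_\infty\le(1-t)\|x-y\|_\infty$. A point within distance $\varepsilon$ of its fixed point can be found with a number of evaluations of $\Phi$, and an amount of additional time, polynomial in $k$, $\log(K/\varepsilon)$ and $\log(1/t)$.*

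**Theorem 4** *Suppose that all weights and finite capacities are integers of absolute value at most $W$, where $W\ge2$. Then MPIMMST is solvable in $\mathrm{poly}(k,\log W)\cdot m\log m$ time.*

**Proof** By binary search, it suffices to solve (A) and (B) for a fixed $R$ in $\mathrm{poly}(k,\log W)\cdot m$ time. Put $K=2kW+1$.

Let $b_i(e;r)$ be the minimum of $w_i(e)+u_R(e)$ and, if $e\in F$, the numbers $r_j+w_i(e)-w_j(e)$ for $j\ne i$. Thus $e$ belongs to $H_i(r,R)$ exactly when $b_i(e;r)<r_i$. Truncate these weights to $[-K,K]$, and let $\Psi_i(r)$ be the weight of a min–max spanning tree for them. For $r\in(-K,K]^k$, condition (B) is equivalent to $r\le\Psi(r)$.

The algorithm of Camerini (1978) evaluates $\Psi$ in $O(k^2m)$ time. Each $\Psi_i$ is built by minima and maxima from integer constants and integer translates of coordinates. Hence $\Psi$ is monotone and nonexpansive in the maximum norm, and coordinatewise

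$$\lfloor\Psi(r)+\theta\rfloor=\Psi(\lfloor r+\theta\rfloor)\qquad(0\le\theta<1).\tag{5}$$

Put $\varepsilon=1/(3k+6)$, $t=\varepsilon/(2K)$ and $\Phi_i=(1-t)\Psi_i+tK$. Then $\Psi\le\Phi\le\Psi+\varepsilon$. Use Lemma 3 to find $r$ within distance $\varepsilon$ of the fixed point $r^*$ of $\Phi$. We have

$$r\le r^*+\varepsilon\le\Psi(r^*)+2\varepsilon\le\Psi(r)+3\varepsilon.$$

Choose $\theta\in\{3\varepsilon j:1\le j\le k+1\}$ with $\lfloor r+\theta-3\varepsilon\rfloor=\lfloor r+\theta\rfloor$. This is possible because each coordinate excludes at most one $j$. By (5), the vector $\hat r=\lfloor r+\theta\rfloor$ satisfies $\hat r\le\Psi(\hat r)\le K$.

We claim that $\hat r$ satisfies (A) and (B) if any vector does. Given a solution, fix for each $i$ a cut of $G$ containing no edge of $H_i$. Condition (A), together with the requirement that these cuts contain no edge of the respective graphs, is a solvable system of difference constraints in $r_0=0,r_1,\dots,r_k$. Its constants are integers of absolute value at most $2W$. Shortest paths therefore give an integer solution $r^\circ\in(-K,K)^k$.

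Now $r^\circ\le\Psi(r^\circ)\le\Phi(r^\circ)$. Iterating the monotone map $\Phi$ gives $r^\circ\le r^*\le r+\theta$, and hence $r^\circ\le\hat r$. So $\hat r$ satisfies (A) and lies in $(-K,K]^k$, which also gives (B). It therefore suffices to test $\hat r$ and, if it passes, to apply (2). □

## 5 MPIMMST with few weight vectors or a small partial solution

In this section, we remove both logarithmic factors when $k$ or $|F|$ is bounded. The outline combines the dimension reduction of Megiddo (1984) with the deletion and contraction of Camerini (1978). Megiddo's algorithm does not apply directly, because our feasible region need not be convex and its constraints are implicit. We guide the pruning by certificates of infeasibility.

### 5.1 Cut systems

**Definition 2** A *cut system* of dimension $d$ has $d+1$ variables $x_i$, a parameter $R\ge0$ and finitely many constraints. Each constraint is *owned* by an index $i$ and is of one of two types.

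1. A *bound* $x_i-x_j\le b$, with $j\ne i$. For each ordered pair $(i,j)$, only the strongest bound is kept.
2. A multigraph in which each edge carries at most one *position condition* $x_i-x_j>a$, with $j\neq i$, and at most one *budget condition* $R<\gamma$, with $\gamma>0$. The index $j$ and the *thresholds* $a,\gamma$ depend on the edge.

An edge is *active* when all its conditions hold. A graph constraint is *violated* when its active edges connect all its vertices. In particular, a graph with one vertex is always violated.

We also evaluate constraints at vectors $y$ with coordinates in $\mathbb R\cup\{+\infty\}$, using $a-\infty=-\infty$ for real $a$.

- An index $i$ is *blocked* at $(y,R)$ if $y_i$ is finite and some constraint owned by $i$ is violated.
- A *solution* at $R$ is a real vector at which no index is blocked.
- An *obstruction* at $R$ is a vector with at least one finite coordinate, at which every index with a finite coordinate is blocked.

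Obstructions adapt the known dual certificates for min-plus inequalities (Grigoriev and Podolskii, 2018; Bodirsky and Mamino, 2018).

**Lemma 4** *(1) Suppose that $i$ is blocked at $(y,R)$, and that $z\le y+t$ and $z_i=y_i+t$ for some real $t$. Then $i$ is blocked at $(z,R')$ for every $R'\le R$.*

*(2) No value of $R$ admits both a solution and an obstruction.*

**Proof** In (1), we have $z_i-z_j\ge y_i-y_j$ for all $j$. So, among the constraints owned by $i$, violated bounds stay violated and active edges stay active.

For (2), let $y$ be an obstruction and let $x$ be any real vector. Choose $i$ minimizing $y_i-x_i$. By (1) with $t=x_i-y_i$, the index $i$ is blocked at $x$. □

An *answer* of a cut system is a triple $(\rho,x,y)$ with $\rho\in[0,\infty]$ such that $x$ is a solution at $\rho$ and $y$ is an obstruction at every $R<\rho$. We omit $x$ if $\rho=\infty$ and $y$ if $\rho=0$. By Lemma 4, $\rho$ is the least parameter admitting a solution, or $\infty$ if there is none.

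To *clean* a system, contract the edges without conditions, delete loops, and discard the graphs that are disconnected even when all edges are active. This takes linear time and does not affect which indices are blocked. Two *terminal cases* may result.

- A graph with one vertex remains, owned by $i$. Then $\rho=\infty$, with $y_i=0$ and all other coordinates of $y$ infinite.
- No graph remains. The Bellman–Ford algorithm either finds a solution of the bounds, giving $\rho=0$, or finds a simple cycle of bounds $x_{i_h}-x_{i_{h+1}}\le b_h$ ($1\le h\le s$) with $b=\sum_h b_h<0$. In the latter case $\rho=\infty$. An obstruction is given by $y_{i_h}-y_{i_{h+1}}=b_h-b/s$, with infinite coordinates off the cycle.

In every other case, the cleaned system has $N\ge1$ conditions, counted with multiplicity, and its graphs have total size $O(N)$.

### 5.2 Two pruning steps

Let $S$ be a cut system. To *erase* a condition is to remove it while keeping its edge. Let $S[R]$ be obtained by erasing the budget conditions that are true at $R$ and deleting the edges whose budget conditions are false.

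For $\gamma\in(0,\infty]$, let $\gamma^-$ be the largest of $0$ and the budget thresholds of $S$ below $\gamma$. The truth values of the budget conditions are constant on $[\gamma^-,\gamma)$. Therefore an index blocked at $(y,\gamma^-)$ is blocked at $(y,R)$ for all $R<\gamma$.

**Lemma 5** *Let $\gamma$ be a median of the budget thresholds of $S$. From answers of $S[\gamma^-]$ and $S[\gamma]$, one obtains in linear time either an answer of $S$ or a system $S'$ whose answers are answers of $S$. The system $S'$ loses at least half of the budget conditions and gains no conditions.*

**Proof** Neither $S[\gamma^-]$ nor $S[\gamma]$ depends on the parameter, so each answer supplies either a solution or an obstruction.

*Case 1: $S[\gamma^-]$ has a solution.* Form $S'$ by erasing the budget conditions with threshold at least $\gamma$. The systems $S$ and $S'$ agree for $R<\gamma$. So every answer of $S'$ has $\rho<\gamma$ and is an answer of $S$.

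*Case 2: $S[\gamma]$ has an obstruction.* Form $S'$ by deleting the edges with budget threshold at most $\gamma$. The systems agree for $R\ge\gamma$. So every answer of $S'$ has $\rho>\gamma$, and its solution, if present, is valid for $S$. Its obstruction is also valid for $S$, since restoring edges preserves violations.

*Case 3: neither case applies.* Then $\gamma$, the solution of $S[\gamma]$ and the obstruction of $S[\gamma^-]$ form an answer of $S$. □

The position conditions $x_i-x_j>a'$ with a given ordered pair $(i,j)$ form a *class*. Fix a nonempty class and a median $a$ of its thresholds. Define a system $S^=$ of one dimension less by substituting $x_j+a$ for $x_i$ and passing the constraints of $i$ to $j$.

Conditions and bounds between $i$ and $j$ become constant. True ones are erased. An edge with a false condition is deleted, and a false bound is replaced by a one-vertex graph owned by $j$.

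We extend vectors of $S^=$ by putting $y_i=y_j+a$. Then $j$ is blocked in $S^=$ exactly when $i$ or $j$ is blocked in $S$. Every other index is blocked in both systems or in neither.

**Lemma 6** *From an answer of $S^=$, one obtains in linear time either an answer of $S$ or a system $S'$ with the following properties. It loses at least half of the conditions of the class and gains no conditions, and any answer of $S'$ can be converted in linear time into an answer of $S$.*

**Proof** Let $(\rho_0,x,y)$ be the extended answer of $S^=$. If $x$ is present, it is a solution of $S$ at $\rho_0$. So we are done if $\rho_0=0$, or if $y$ is an obstruction of $S$ at $\rho_0^-$.

Otherwise $y_i$ and $y_j$ are finite, and exactly one index $q\in\{i,j\}$ is not blocked in $S$ at $(y,\rho_0^-)$. Moreover,

$$\text{every }h\ne q\text{ with }y_h<\infty\text{ is blocked in }S\text{ at }(y,R)\text{ for all }R<\rho_0.\tag{6}$$

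We define $S'$ according to $q$.

*Case 1: $q=j$.* Delete the edges carrying a condition of the class with threshold at least $a$, and add the bound $x_i-x_j\le a$. The deleted edges are inactive wherever this bound holds. So every solution of $S'$ is a solution of $S$.

*Case 2: $q=i$.* Erase the conditions of the class with threshold at most $a$. This only activates edges, so again every solution of $S'$ is a solution of $S$. In this case we also increase $y_i$ slightly, so that $y_i-y_j>a$ and (6) still holds. All violations are witnessed by strict inequalities, so a suitable increase is found by scanning their slacks.

In both cases, only constraints owned by $i$ have changed.

Let $(\rho_1,x',z)$ be an answer of $S'$, and put $\rho=\min\{\rho_0,\rho_1\}$. If $\rho<\infty$, then $x$ or $x'$ is a solution of $S$ at $\rho$. It remains to construct an obstruction when $\rho>0$. Fix $R<\rho$; the construction will not depend on $R$.

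If $z_q=\infty$, then $z$ itself is an obstruction of $S$. Indeed, in Case 1 the new bound is not violated at $z$, and restoring edges preserves violations. In Case 2 the index $i$ need not be blocked.

If $z_q$ is finite, put

$$t=z_q-y_q,\qquad \bar z=\min\{z,\ y+t\},$$

where the minimum is coordinatewise. Then $\bar z_q=z_q=y_q+t$ is finite. Let $h$ be any index with $\bar z_h$ finite. We show that $h$ is blocked in $S$ at $(\bar z,R)$.

If $h\ne q$ and $\bar z_h=y_h+t$, this follows from (6) and Lemma 4(1). Otherwise $\bar z_h=z_h$, so $h$ is blocked in $S'$ at $(\bar z,R)$ by Lemma 4(1). There are three possibilities.

- If $h\ne i$, then $h$ owns the same constraints in $S$ and $S'$.
- If $h=i$ and $q=j$, then $\bar z_i<y_i+t=\bar z_j+a$. So the violated constraint is not the new bound, and it is also violated in $S$.
- If $h=i=q$, then $\bar z_i-\bar z_j\ge y_i-y_j>a$. So all erased conditions hold at $\bar z$.

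In each of them, $h$ is blocked in $S$. Thus $\bar z$ is an obstruction of $S$ at $R$. □

### 5.3 A linear-time algorithm

We regard all budget conditions as one further class. Lemmas 5 and 6 give the following algorithm.

**Algorithm 1** Solving a cut system

```
Require: A cut system S.
Ensure:  An answer of S.
1: Clean S. In a terminal case, return its answer.
2: Choose a largest class and a median of its thresholds.
3: if it is the budget class then
4:     solve S[γ⁻] and S[γ] recursively and apply Lemma 5;
5: else
6:     solve S⁼ recursively and apply Lemma 6.
7: If the lemma gives an answer of S, return it.
8: Solve S' recursively, convert its answer, and return the result.
```

**Theorem 5** *Algorithm 1 computes an answer of a cut system of dimension $d\ge1$ and size $L$ in $2^{O(d)}d^{2d}L$ time.*

**Proof** Define the *rank* of a system as its dimension, increased by one if it has budget conditions. The calls in Lines 4 and 6 lower the rank and do not increase the number $N$ of conditions.

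There are at most $\kappa=d(d+1)+1$ classes. Hence the system in Line 8 has at most $(1-\frac1{2\kappa})N$ conditions, and its rank is no larger. The algorithm therefore terminates, and it is correct by Lemmas 5 and 6.

Let $\tau_s(N)$ be the worst-case time on cleaned nonterminal systems arising in the recursion with rank at most $s$ and at most $N$ conditions. Charge the cleaning and the terminal cases of a call to its caller. Systems of rank $0$ have no conditions, so $\tau_0(N)=\tau_s(0)=0$. Since medians can be found in linear time (Blum et al., 1973), there is an absolute constant $C$ with

$$\tau_s(N)\le2\tau_{s-1}(N)+\tau_s\!\left(\left\lfloor\left(1-\tfrac1{2\kappa}\right)N\right\rfloor\right)+Cd^3N.$$

By induction, $\tau_s(N)\le C_sN$, where $C_0=0$ and $C_s=4\kappa C_{s-1}+2\kappa Cd^3$. The rank is at most $d+1$, and $C_{d+1}\le Cd^3(4\kappa)^{d+1}=2^{O(d)}d^{2d}$. □

**Theorem 6** *MPIMMST, with or without capacities, is solvable deterministically in $2^{O(d)}d^{2d}\,km$ time, where $d=\min\{k,|F|\}$.*

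**Proof** For real $\xi$ and $a$, we have

$$\xi>a+u_R(e)\iff \xi>a+u(e)\ \text{ or }\ \big(\xi>a\text{ and }R<c(e)\big).\tag{7}$$

When $\xi$ is a difference of two variables, the left side is thus represented by two parallel edges of a cut system. The first is omitted if $u(e)=\infty$. The same holds for $l_R$.

*Case 1: $d=k$.* Use variables $x_0,\dots,x_k$ with $r_i=x_i-x_0$. By (7), condition (B) for $i$ is a graph constraint owned by $i$, with at most $k+1$ parallel copies of each edge of $G$. Condition (A) fails exactly when

$$x_0-x_i>-w_i(f)+l_R(f)\quad\text{for some }i\text{ and }f\in F.$$

So it is a two-vertex graph constraint owned by $0$.

This system has size $O(k^2m)$. By Theorem 1, it has a solution at $R$ exactly when an $R$-feasible vector exists, and (2) recovers such a vector.

*Case 2: $d=|F|$.* Use variables $x_0$ and $x_f$ for $f\in F$, with $p(f)=x_f-x_0$. By (7), the restrictions $p(f)\le u_R(f)$ and $-p(f)\le l_R(f)$ are two-vertex graph constraints owned by $f$ and $0$, respectively.

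For every $i$ and $f\in F$, let $f$ also own the constraint that the following edges do not connect $V$:

- the edges $f'\in F\setminus\{f\}$ with $x_f-x_{f'}>w_i(f')-w_i(f)$;
- the edges $e\notin F$ with $x_f-x_0>w_i(e)-w_i(f)+u_R(e)$.

If $p$ is $R$-feasible, all these edges are lighter than $f$ under $w_i+p$. So the constraints hold by Lemma 1.

Conversely, given a solution at $R$, put $r_i=(w_i+p)(F)$ and define $p$ outside $F$ by (2). Choose $f$ attaining $r_i$. Every edge of $G^<_{w_i+p,r_i}$ occurs in the above list for $i$ and $f$. Hence $r_i$ is a level, and $p$ is $R$-feasible. This system has size $O(k|F|m)$.

In both cases we obtain a cut system of dimension $d$ and size $O(dkm)$. Its value $\rho$ is the optimal value of the instance, or $\infty$ if the instance is infeasible. Theorem 5 completes the proof. □

**Remark 2** The algorithm also certifies optimality. For Example 1, with the encoding of Case 1, one answer is $\rho=2$, $x=(0,2,2)$, $y=(0,\frac32,1)$. Equation (2) turns $x$ into $p=(0,0,2)$. At $y$ and any $R<2$, condition (A) fails, $H_1$ contains $e_1,e_3$, and $H_2$ contains $e_2,e_3$. So all three indices are blocked.

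## 6 Conclusion

With several weight vectors, the failure of the separation property changes the nature of PIMMST under the weighted bottleneck Hamming distance. The problem reduces to mean payoff games of linear size, and it encodes arbitrary such games already on a cycle. Nevertheless, it can be solved in linear time when the number of weight vectors or the size of the partial solution is bounded. We do not know whether $k^{O(1)}m$ operations suffice for arbitrary weights.
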